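# The Price of Communication Optimality in Decentralized Zeroth-Order Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one zeroth-order algorithm can be optimal in both communication rounds and function queries for decentralized stochastic nonconvex Polyak–Łojasiewicz minimax problems. We prove that it cannot, and we determine the price of communication optimality. Fix the network, the accuracy and any positive noise level. Let $\kappa$ be the condition number, and consider high-dimensional problems in which the primal dimension $d_1$ dominates. The optimal number of rounds is $\widetilde\Theta(\kappa)$, and the optimal number of queries is $\widetilde\Theta(d_1)$. With $\widetilde O(\kappa)$ rounds, however, the optimal number of queries is $\widetilde\Theta(\sqrt\kappa\,d_1)$. The lower bound holds for all randomized algorithms, with unrestricted local computation, messages, query points and sample reuse. The matching algorithm treats the error of a random-direction estimator as part of a Gaussian smoothing of the objective.

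## I. Introduction

Zeroth-order (ZO) methods optimize from function values alone. Over a network they consume two resources: function queries and communication rounds. We study both for

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\zeta_k),$$

where $K\ge2$ agents hold the local losses $Q_k$, and $J$ satisfies the Polyak–Łojasiewicz (PL) condition in $y$.

Cai, Zhao, Armacki, Chen and Sayed [1] developed a family of ZO methods for this problem. They asked whether one method can be optimal in both resources, and observed that none of their variants is best in both. That observation compares upper bounds, so it leaves open whether the conflict lies in the problem itself.

### A. Related works

**ZO methods.** Gaussian smoothing was analyzed in [2], and linear Gaussian noise was used for convex lower bounds in [3]. Xia and Yuan [4] proved dimension-dependent lower bounds for nonconvex minimization. Random directions are known to exploit a small effective dimension [5], [6]. Variance-reduced ZO minimax methods appear in [1], [7], [8].

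**Centralized minimax methods.** Smoothed gradient descent–ascent (GDA) solves nonconvex–PL problems with $O(\kappa\varepsilon^{-2})$ exact gradients [9]. Pan and Li [10] proved this optimal for deterministic first-order methods, following the lower bound for PL minimization in [11]. These results count a single resource.

**Decentralized methods.** Communication lower bounds usually divide a zero-chain [12] between distant agents, as in [13]. Such an instance is slow whatever the query budget, so it does not exhibit a trade-off.

Two questions remain.

**Q1:** *Is there a ZO algorithm that is optimal in both rounds and queries?*

**Q2:** *If not, how many additional queries does communication optimality cost?*

**Table I.** Dependence on $\kappa$ and $d_1$ in the regime of Corollary 1. Logarithms are omitted.

| Result | Rounds | Queries |
|---|---|---|
| Coordinate-wise ZO-STORM [1] | $\kappa^3$ | $\kappa^3d_1$ |
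| Smoothed GDA [9] with finite differences, exact values | $\kappa$ | $\kappa d_1$ |
| **Theorem 1** (lower bound) | at most $r\kappa$ | at least $\sqrt\kappa\,d_1/r^{16}$ |
| **Theorem 2** | $\kappa$ | $\sqrt\kappa\,d_1$ |
| Theorem 3 | $\kappa^2$ | $d_1$ |

### B. Novelty and challenges

- A hard instance must be solvable with few rounds, and also with few queries, but never with both. Ours is a sequence of *links*, each with two exits. One exit is to learn a hidden primal direction through noise. The other is to traverse a dual chain shared between distant agents. The main difficulty is to hide the later links while keeping the PL inequality at every point.
- A matching algorithm must follow the primal best response with about $d_1/\sqrt\kappa$ queries per round. Its estimation errors then exceed its steps. We make these errors Gaussian, up to a negligible remainder, and subtract their variance from a smoothing budget.

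We borrow the perspective of a monotone PL chain from [10], soft projections from [12], and alternating ownership of chain terms from [13]. Our outer loop uses the proximal smoothing of [9]. The dyadic schedule is inspired by the binary-tree counter of [14].

### C. Contributions

- Theorem 1 answers Q1 negatively for all randomized algorithms.
- Theorem 2 matches it at the optimal number of rounds. The answer to Q2 is a factor $\sqrt\kappa$.

**Paper organization.** Section II gives the model, Section III the algorithm and Section IV the results. Proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $t_+=\max\{t,0\}$. The graph is connected and has diameter $D$. Fix two disjoint groups of at least $K/3$ agents each, and let $D_0\ge1$ be their distance. On a ring or a line one can take $D_0=\Theta(D)$.

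## II. Preliminaries

### A. Oracle and Communication Model

Agent $k$ may draw independent samples $\zeta_k$ and evaluate $Q_k(x,y;\zeta_k)$ at any point, using any sample it has drawn. Each evaluation is one query. In a round, every agent makes any number of adaptive queries and then sends arbitrary messages to its neighbors. Shared randomness is allowed, and one agent produces the output.

We write $\mathrm{CC}$ for the worst-case number of rounds and $\mathrm{FC}$ for the worst-case total number of queries.

### B. Assumptions

Let $P(x)=\max_yJ(x,y)$. The following are the basic assumptions of [1], with the initialization quantified.

**Assumption 1.** For all $(x,y)$, $\|\nabla_yJ(x,y)\|^2\ge2\nu(P(x)-J(x,y))$. The quantities $P(0)-\inf P$, $P(0)-J(0,0)$ and $\|\nabla_xJ(0,0)\|^2/L$ are at most $\Delta$.

**Assumption 2.** Each $Q_k(\cdot;\zeta)$ is continuously differentiable, and for $w\in\{x,y\}$,

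$$\mathbb E\|\nabla_wQ_k(x,y;\zeta)-\nabla_wQ_k(x',y';\zeta)\|^2\le L^2(\|x-x'\|^2+\|y-y'\|^2).$$

**Assumption 3.** For $w\in\{x,y\}$, $\nabla_wQ_k$ has mean $\nabla_wJ_k$ and variance at most $\sigma^2$.

**Definition 1.** The pair $(x,y)$ is an *$\varepsilon$-solution* if $\|\nabla_xJ(x,y)\|\le\varepsilon$ and $P(x)-J(x,y)\le\varepsilon^2/L$.

Such a pair is $\sqrt2\varepsilon$-game stationary. The proofs in [1] bound $\|\nabla P\|^2+\kappa L(P-J)$, which controls both quantities in Definition 1. We put

$$\kappa=\frac L\nu\ge1,\qquad T=\frac{L\Delta}{\varepsilon^2}\ge1,\qquad\bar\sigma=1+\frac{\sigma}{\sqrt K\varepsilon},\qquad Z=2\kappa Td_2\bar\sigma .$$

The symbol $\widetilde O$ hides powers of $\log Z$.

## III. Development of CLIMB

Here and in Appendices A and B, we rescale so that $L=\varepsilon=1$.

### A. Estimation Error as Smoothing

For $s>0$ and a standard Gaussian vector $\omega$, let $J^j(x,y)=\mathbb EJ(x+s\sqrt j\,\omega,y)$. Define the *gain* and the *drift* of a dual move by

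$$A^j_x(y,y')=J^j(x,y')-J^j(x,y),\qquad B^j_x(y,y')=\nabla_xA^j_x(y,y').$$

We omit the superscript when $j=0$. Note that $A^j_x$ is $2$-smooth in $x$ and that $\|B^j_x\|\le\|y'-y\|$.

Random directions let us reach a desired point $x'$ up to a Gaussian error $s\xi$ (Lemma 2). When $d_1$ is large, gains of $J^{j-1}$ at $x'+s\xi$ agree with gains of $J^j$ at $x'$ (Lemma 3). A subroutine can therefore work at the inaccurate point with one less unit of smoothing. It returns only a dual point, so its primal errors are discarded.

### B. Description of CLIMB

With a small absolute constant $c_0$, set

$$h=\lceil\log_22\kappa\rceil,\quad\theta=\frac1{100h^2},\quad p=3+\frac2\theta,\quad G=c_0h^{-12},$$

$$g_j=2^{j-h}G,\quad\gamma^2=8g_0,\quad\lambda_j=2-\frac jh,\quad s^2=\frac{G}{10hd_1}.$$

**Algorithm 1: $\mathrm{CLIMB}_j(x,y)$**

If $j=0$, estimate $\nabla_yJ(x,y)$. If the estimate has norm at most $\gamma$, *halt* the whole recursion and report $(x,y)$. Otherwise, move $y$ a distance $\gamma/2$ along the estimate and return it.

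If $j\ge1$:

1. Draw a standard Gaussian $\xi$ and let $y_1=\mathrm{CLIMB}_{j-1}(x+s\xi,y)$.
2. Estimate the norm of $B_1=B^j_x(y,y_1)$. If the estimate gives $\theta\|B_1\|^2\ge4hg_{j-1}$, return $y_1$.
3. Let $x'=x-2\lambda_{j-1}\theta B_1$. Use Lemma 2 to form $\widehat x\approx x'+s\xi'$, and return $\mathrm{CLIMB}_{j-1}(\widehat x,y_1)$.

**Algorithm 2: Outer loop**

Start from $z=0$, $y=0$ and repeat:

1. Find $x$ with $\|\nabla_xJ(x,y)+p(x-z)\|\le\sqrt G$.
2. Run $\mathrm{CLIMB}_h(x,y)$. If it returns $y'$, set $y=y'$.
3. If it halts at $(X,\bar y)$, estimate $\|\nabla_xJ(X,\bar y)\|$. Output $(X,\bar y)$ if the estimate is at most $3/4$. Otherwise set $(z,y)=(X,\bar y)$.

## IV. Main Results

### A. Case: Arbitrary Algorithms

**Theorem 1.** *Let $\kappa,T\ge C$, $\sigma>0$, $d_1\ge\kappa^C$ and $d_2\ge\kappa^4\log d_1$. Suppose that an algorithm with $\mathrm{FC}\le d_1^2$ finds an $\varepsilon$-solution with probability at least $2/3$ on every problem satisfying Assumptions 1–3. Then:*

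*(a) $\mathrm{CC}\ge c\kappa D_0$.*

*(b) If $\mathrm{CC}\le r\kappa D_0$ with $1\le r\le\kappa^c$, then*

$$\mathrm{FC}\ge c\min\Big\{1,\frac{\sigma^2}{\varepsilon^2}\Big\}\frac{\sqrt\kappa\,d_1}{r^{16}\log^{33}\kappa}.$$

*Part (b) also holds for the criterion $\|\nabla P(x)\|\le\varepsilon$.*

### B. Case: Optimal Communication

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 finds an $\varepsilon$-solution with probability at least $2/3$. It uses $\widetilde O(\kappa TD)$ rounds, and each agent makes at most*

$$\widetilde O\big(\bar\sigma(\sqrt\kappa+\bar\sigma)\,d_1T\big)+Z^{O(1)}$$

*queries.*

*Suppose in addition that $\sigma=0$, and that $x\mapsto\nabla_xJ(x,y')-\nabla_xJ(x,y)$ is $H\|y'-y\|$-Lipschitz with $H\varepsilon\le L^2/\sqrt\kappa$. Then the first term improves to $\widetilde O(d_1T)$.*

The term $Z^{O(1)}$ does not depend on $d_1$.

### C. Case: Optimal Queries

We also need the following benchmark, which is in the spirit of the effective-dimension results [5], [6].

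**Theorem 3.** *Under Assumptions 1–3, an $\varepsilon$-solution can be found with probability at least $2/3$ using $\widetilde O(\kappa^2TD)$ rounds and $\widetilde O(\bar\sigma^2d_1T)+Z^{O(1)}$ queries per agent.*

Xia and Yuan [4] prove that, for $T\ge C$ and $d_1\ge CT\log(2+T)$, randomized algorithms need $\Omega(d_1T)$ exact values to find an $\varepsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$. Together with Theorems 1–3, this gives our main conclusion.

**Corollary 1.** *Fix the network, $T\ge C$ and $\sigma/\varepsilon>0$. Let $\kappa\to\infty$ with $\kappa^4\log d_1\le d_2\le\kappa^{O(1)}$ and $d_1\ge(\kappa d_2)^C$. Among algorithms with $\mathrm{FC}\le d_1^2$:*

- *the least number of rounds is $\widetilde\Theta(\kappa)$;*
- *the least number of queries is $\widetilde\Theta(d_1)$;*
- *the least number of queries with $\widetilde O(\kappa)$ rounds is $\widetilde\Theta(\sqrt\kappa\,d_1)$.*

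### D. Discussion and Technical Insights

**The conflict is polynomial.** Allowing $\kappa^{1+o(1)}$ rounds still forces $\kappa^{1/2-o(1)}d_1$ queries. The hard instance is even strongly convex in $x$.

**Coordinate-wise estimation in every round is suboptimal.** By Theorem 1(a), it costs $\Omega(\kappa d_1)$ queries. Theorem 2 saves a factor $\sqrt\kappa$ with essentially no additional rounds.

**Exact values can remove the conflict.** By the last part of Theorem 2, exact values and a sufficiently regular coupling permit $\widetilde O(\kappa T)$ rounds and a leading query term $\widetilde O(d_1T)$ together.

**Scope.** The bounds match in $\kappa$ and $d_1$. We do not claim a sharp dependence on $\varepsilon$, $K$ or $r$. Theorem 1 does not cover the weaker criterion of game stationarity alone.

## V. Conclusion

In the high-dimensional stochastic setting, communication optimality multiplies the ZO query complexity by $\sqrt\kappa$. The full trade-off curve remains open. So does the question of whether a trade-off persists for general smooth objectives with exact values.

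## Appendix A: Basic Lemmas

In a *batch*, a root agent broadcasts a list of queries along a spanning tree and collects the averaged answers. This takes $O(D)$ rounds. It evaluates $Q=K^{-1}\sum_kQ_k$, which satisfies Assumption 2 and has gradient variance at most $\bar\sigma^2$.

A quantity is *negligible* if it is at most $Z^{-a}$, and an event holds *with high probability* (w.h.p.) if it fails with negligible probability. Here $a$ is a sufficiently large absolute constant. The exponents in costs $Z^{O(1)}$ are chosen after $a$. By adding dummy coordinates, we may assume that $d_1$ exceeds any fixed power of $Z$. This affects only the additive terms in Theorems 2 and 3.

Call a random vector $v$ *accessible* if it is a fixed linear combination of at most two gradients $\nabla_xQ$, at points we can sample, and we know a bound $\mathbb E\|v\|^2\le V^2\le Z^{O(1)}$. By Assumption 2, finite differences give $\langle\xi,v\rangle$ from $O(1)$ queries, with mean-square error tending uniformly to zero with the step. We take the step so small that all resulting errors are negligible w.h.p.

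**Lemma 1 (Cheap estimates).** *One batch of $Z^{O(1)}$ queries estimates $\nabla_yJ(x,y)$, or $\|\mathbb Ev\|$ for an accessible $v$, with negligible error w.h.p.*

*Proof.* For the first, average coordinate-wise estimates. For the second, take independent copies $v,v'$ and a standard Gaussian $\xi$. The product $\langle\xi,v\rangle\langle\xi,v'\rangle$ has mean $\|\mathbb Ev\|^2$ and second moment at most $3V^4$. Apply Chebyshev's inequality to the averages. ∎

**Lemma 2 (Gaussian move).** *For an accessible $v$ and $s>0$, one batch of $\widetilde O(V^2/s^2)+Z^{O(1)}$ queries produces $\mathbb Ev+s\xi+e$. Here $\xi$ is standard Gaussian and independent of the past, and $\|e\|$ is negligible w.h.p.*

*Proof.* Let $k=\lceil8V^2/s^2\rceil+Z^{O(1)}$. Draw independent copies $v_i$ and standard Gaussians $\xi_i$ for $i\le k$, and measure $a_i=\langle\xi_i,v_i\rangle$.

Let $\eta_i$ be the coordinate of $\xi_i$ along $v_i$. Obtain $\xi_i'$ by replacing this coordinate with a fresh standard normal $\eta_i'$. The $\xi_i'$ are standard Gaussians, independent of all $(a_i,v_i)$, and

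$$\frac1k\sum_ia_i\xi_i=\frac1k\sum_ia_i\xi_i'+\frac1k\sum_i\eta_i(\eta_i-\eta_i')v_i .$$

The last average has mean $\mathbb Ev$ and variance at most $4V^2/k$, so its error is negligible w.h.p. Given the $(a_i,v_i)$, the first average on the right is Gaussian with covariance $k^{-2}\sum_ia_i^2\,I$.

Accept the trial if $\sum_ia_i^2\le UkV^2$, where $U$ is uniform on $[4,8]$. The random threshold ensures that finite-difference errors do not change this decision w.h.p. Acceptance has probability at least $3/4$, so one of $O(\log Z)$ parallel trials is accepted w.h.p. Take the first accepted trial. Its Gaussian part has covariance at most $s^2I$, and we add independent Gaussian noise to make it exactly $s^2I$. ∎

**Lemma 3 (Transfer).** *Fix $x$, $y$, $j\ge1$ and $s\le Z^{O(1)}/\sqrt{d_1}$. W.h.p. over a standard Gaussian $\xi$, simultaneously for all $\|y'-y\|\le Z^{O(1)}$ and up to negligible errors,*

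$$A^{j-1}_{x+s\xi}(y,y')=A^j_x(y,y'),\qquad\|B^{j-1}_{x+s\xi}(y,y')\|\ge\|B^j_x(y,y')\|.$$

*Proof.* Both relations hold in expectation, the second by Jensen's inequality. The left sides are Lipschitz in $\xi$ with constants $s\|y'-y\|$ and $2s$. For fixed $y'$, Gaussian concentration therefore gives failure probability at most $4\exp(-d_1/Z^{O(1)})$.

On the event $\|\xi\|\le2\sqrt{d_1}$, the differences between the two sides are $Z^{O(1)}$-Lipschitz in $y'$. A union bound over a net of $Z^{O(d_2)}$ points completes the proof. ∎

## Appendix B: Proofs of the Upper Bounds

We work on the event that every use of Lemmas 1–3 succeeds, and stop the algorithm if it exceeds its stated budget. We omit negligible errors, since the inequalities below leave room for them.

### A. Key Lemmas

**Lemma 4 (Gain dominates drift).** *If $\mathrm{CLIMB}_j(x,y)$ returns $y'$, then $\|y'-y\|\le2^j\gamma$ and*

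$$A^j_x(y,y')\ge\lambda_j\big(g_j+\theta\|B^j_x(y,y')\|^2\big).$$

*Proof.* The distance bound follows by counting leaves. For $j=0$, the gain is at least $\gamma^2/2-\gamma^2/8$ and the drift has norm at most $\gamma/2$, which suffices.

For $j\ge1$, write $\lambda=\lambda_{j-1}$ and $g=g_{j-1}$. Induction and Lemma 3 give

$$A^j_x(y,y_1)\ge\lambda(g+\theta\|B_1\|^2).$$

If Step 2 returns, the right side is at least $5g+\lambda_j\theta\|B_1\|^2$. This proves the claim, because $\lambda_jg_j\le4g$.

Otherwise $\theta\|B_1\|^2\le5hg$, and so $\|x-x'\|^2\le0.8g/h$. Let $B_2=B^j_{x'}(y_1,y')$. Induction, Lemma 3 and $2$-smoothness give

$$A^j_x(y_1,y')\ge\lambda(g+\theta\|B_2\|^2)+2\lambda\theta\langle B_1,B_2\rangle-\|x-x'\|^2 .$$

Adding the two gains,

$$A^j_x(y,y')\ge\lambda\big(2g+\theta\|B_1+B_2\|^2\big)-\|x-x'\|^2 .$$

The total drift $B=B^j_x(y,y')$ is within $2\|x-x'\|$ of $B_1+B_2$. Hence

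$$\|B\|^2\le\Big(1+\frac1{2h}\Big)\|B_1+B_2\|^2+12h\|x-x'\|^2 .$$

Since $\lambda_j(1+\frac1{2h})\le\lambda$, the claim holds with surplus at least $2g/h-(1+24h\theta)\|x-x'\|^2\ge g/h$. ∎

**Lemma 5 (One call).** *$\mathrm{CLIMB}_h(x,y)$ uses $O(\kappa)$ batches and $\widetilde O(\bar\sigma\sqrt\kappa\,d_1)+Z^{O(1)}$ queries per agent. It has one of two outcomes:*

*(i) It returns $y'$ with $A_x(y,y')\ge G/2+\frac\theta2\|B_x(y,y')\|^2$.*

*(ii) It halts at $(X,\bar y)$ with $P(X)-J(X,\bar y)\le8G$ and*

$$\|X-x\|+\|\nabla_xJ(X,\bar y)-\nabla_xJ(x,y)\|\le Ch^3\sqrt G .$$

*Proof.* Since $hs^2d_1=G/10$, we have $|A^h_x-A_x|\le G/10$ and $\|B^h_x-B_x\|^2\le0.4G$. Lemma 4 then gives (i).

At a halt, $\|\nabla_yJ(X,\bar y)\|\le2\gamma$, so the PL inequality bounds the gap by $2\kappa\gamma^2\le8G$. Each level moves the primal point by at most $3\sqrt{G/h}$ w.h.p. Thus all active calls have primal points within $3\sqrt{hG}$ of $x$.

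The move from $y$ to $\bar y$ consists of at most $h$ completed first subcalls, each followed by Step 3. Each has $\|B_1\|^2\le500h^3G$, and its unsmoothed drift at $x$ is within $8\sqrt{hG}$ of $B_1$. Summing these drifts proves (ii).

For the cost, $B_1$ is the mean of

$$v=\nabla_xQ(x+s\sqrt j\,\omega,y_1;\zeta)-\nabla_xQ(x+s\sqrt j\,\omega,y;\zeta).$$

Assumption 2 gives $\mathbb E\|v\|^2\le4^j\gamma^2$. In Step 3 we also have $\mathbb E\|v\|^2\le C(\|B_1\|^2+G+\bar\sigma^2)\le C\bar\sigma^2$. We may therefore take the geometric mean $V^2=C2^j\gamma\bar\sigma$. There are at most $2^{h-j}$ calls at level $j$, so by Lemma 2 the leading cost is

$$\widetilde O(2^h\gamma\bar\sigma/s^2)=\widetilde O(\bar\sigma\sqrt\kappa\,d_1).$$

Each call makes $O(1)$ batches of its own. ∎

### B. Proof of Theorem 2

Define

$$\Psi(y,z)=\min_u\Big\{J(u,y)+\frac p2\|u-z\|^2\Big\}\le\Phi(z)=\min_u\Big\{P(u)+\frac p2\|u-z\|^2\Big\}.$$

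Initially $\Phi-\Psi\le2T$ and $\Phi-\inf P\le T$.

In outcome (i), let $b=\nabla_xJ(x,y)+p(x-z)$. Expanding $J(\cdot,y)$ and the gain at $x$ gives

$$\Psi(y',z)\ge\Psi(y,z)+A_x(y,y')-\frac{\|b+B_x(y,y')\|^2}{2(p-3)}\ge\Psi(y,z)+\frac G4 .$$

In outcome (ii), let $q=\nabla_xJ(X,\bar y)$. If the algorithm stops, it has an $\varepsilon$-solution. Otherwise $\|q\|\ge1/2$. Lemma 5 gives $\|q+p(X-z)\|\le\eta:=Cph^3\sqrt G$. By strong convexity, and for small $c_0$,

$$\Phi(X)\le J(X,\bar y)+8G\le\Psi(\bar y,z)+\eta^2+8G-\frac p2\|X-z\|^2\le\Phi(z)-\frac{\|q\|^2}{4p}.$$

The new gap satisfies

$$\Phi(X)-\Psi(\bar y,X)\le8G+\frac{\|q\|^2}{2(p-1)}\le\frac{\|q\|^2}p .$$

Hence outcome (ii) occurs $O(pT)$ times, and the gaps it creates sum to at most $4T$. Outcome (i) therefore occurs at most $24T/G$ times.

Step 1 of Algorithm 2 takes $O(\log Z)$ iterations of the contraction $x\mapsto z-\nabla_xJ(x,y)/p$, with gradients accurate to $\sqrt G/10$. Coordinate-wise estimates and a geometric median of means give each gradient w.h.p. from $\widetilde O(\bar\sigma^2d_1)$ queries. With Lemma 5, this proves the first claim.

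Under the additional hypotheses, Step 3 of Algorithm 1 has

$$\mathbb E\|v\|^2\le C(\|B_1\|^2+H^24^j\gamma^2G)=\widetilde O(2^j\gamma^2).$$

The leading cost of one call is then $\widetilde O(2^h\gamma^2/s^2)=\widetilde O(d_1)$. ∎

### C. Proof of Theorem 3

We use three standard facts [15], [16]. The function $P$ is $2\kappa$-smooth. Its gradient is $\nabla_xJ(x,y^\star)$ for any maximizer $y^\star$. Every $y$ is within $\kappa\|\nabla_yJ(x,y)\|$ of a maximizer.

At the current $x$, run $O(\kappa\log Z)$ gradient ascent steps using Lemma 1. The dual gap becomes negligible, as does the difference between $q=\nabla_xJ(x,y)$ and $\nabla P(x)$. Stop if the estimate of $\|q\|$ is at most $3/4$.

Otherwise let $x'=x-q/(2\kappa)$, so that $P(x')\le P(x)-\|q\|^2/(4\kappa)$. Move to $x'+s\xi$ by Lemma 2, with $s^2d_1=\|q\|^2/(16\kappa)$. This costs $\widetilde O(\bar\sigma^2d_1/\kappa)+Z^{O(1)}$ queries.

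Smoothness gives $J(x'+s\xi,y)\le J(x',y)+s^2d_1$ w.h.p. Lemma 3 gives $A_{x'+s\xi}(y,y')\le A_{x'}(y,y')+s^2d_1$ on a ball that contains a maximizer of $J(x'+s\xi,\cdot)$. Therefore

$$P(x'+s\xi)\le P(x')+2s^2d_1\le P(x)-\frac{\|q\|^2}{8\kappa}.$$

The method stops after $O(\kappa T)$ iterations. ∎

## Appendix C: Proof of the Lower Bound

Symbols introduced here are local to this appendix. We build an instance with $\varepsilon=1$ and absolute constants $L\ge1$ and $\Delta$. Rescaling the variables and the values then gives every case with $T\ge C$. All functions have Lipschitz gradients, and bounds on second derivatives hold almost everywhere.

### A. The Hard Instance

Choose an even $n=\Theta(\sqrt{\kappa/\log\kappa})$ with a small implied constant, and set$$m=\Big\lceil\frac{24r\kappa}{n^2}\Big\rceil,\quad M=m\log\kappa,\quad\vartheta=\frac1{8m},\quad\tau=M^{-3},\quad\delta=M^{-20}.$$

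The hypotheses ensure that $M$ is large and $n\ge M^{100}$. Let $\psi$ be the step function equal to $0$ on $(-\infty,0]$, to $2t^2$ on $[0,\frac12]$, to $1-2(1-t)^2$ on $[\frac12,1]$, and to $1$ afterwards.

**Locks.** A lock of even length $N$ uses orthonormal vectors $u_1,\dots,u_N$. With $c_k=\langle u_k,w\rangle$, $c_0=1$ and $\rho=\|w\|/\sqrt N$, define

$$f(w)=\sum_{k=1}^N\Big[1-\psi(2c_{k-1}-1)\,\psi\Big(\frac{c_k+2}4\Big)+\frac12\Big(-c_k-\frac12\Big)_+^2\Big],$$

$$F(w)=(1-\psi(\rho-5))f(w)+C_1\psi(\rho-4)\|w\|^2,$$

where $C_1$ is a large constant. For an *amplitude* $\alpha>0$, the lock's *penalty* and *flag* are

$$\Lambda(\alpha,w)=\frac{\alpha^2}nF\Big(\frac{nw}\alpha\Big),\qquad\varphi(\alpha,w)=\psi\Big(\frac{2\alpha}\tau-1\Big)\,\psi\Big(2-\frac4NF\Big(\frac{nw}\alpha\Big)\Big).$$

At $\alpha=0$, they extend as $C_1n\|w\|^2$ and $0$.

**Scalar profiles.** Let $\psi_\delta(v)=\psi(v/\delta-1)$, and put

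$$\alpha(v)=\int_0^v\psi_\delta(u)\,du,\qquad\mu(v)=\int_0^v\frac{\psi_\delta(u)}{\max\{1,u\}}\,du,\qquad\beta(v)=\int_{-\infty}^v\big(1-\psi_\delta(|u|)\big)\,du,$$

$$\chi(z)=\psi(2|z|/\tau-1),\qquad\pi(t)=\int_{-\infty}^t\psi(u/\tau+3)\,du .$$

Thus $0\le\beta\le3\delta$, and $\alpha$ and $\mu$ vanish for $v\le\delta$.

**Blocks.** A block has primal inputs $t,z_1,\dots,z_n$ and $n$ links. Link $j$ has dual variables $p_j$ and $w_j$, a unit *entry vector* $\bar u_j$, and a lock of length $n$. Set

$$v_j=\langle\bar u_j,p_j\rangle\big(1-\psi(\|p_j\|/n-1)\big),\qquad a_j=t-z_j,\qquad b_j=\pi\big(t-z_j\chi(z_j)\big).$$

Then $(a_j)_+\le b_j\le(a_j+4\tau)_+$.

Let $\Lambda_j$ and $\varphi_j$ be the penalty and flag of this lock at $(\alpha(v_j),w_j)$. The block also has a *guard lock* of length $n^2$. Its variable is $w_0$, its amplitude is $\alpha_0=\tau\psi(2+4t/\vartheta)$, and its penalty and flag are $\Lambda_0$ and $\varphi_0$. Define $o_1=1$ and, for $j\ge2$,

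$$o_j=1-(1-\varphi_0)(1-\varphi_{j-1})(1-\chi(z_{j-1}))(1-\chi(z_j)).$$

The block function is

$$g=-\Lambda_0+\sum_{j=1}^n\Big[o_jb_j\beta(v_j)+a_j\mu(v_j)-\sqrt n\,\alpha(-2v_j)-\frac12\|p_j\|^2-\Lambda_j\Big].\tag{1}$$

Near $p_j=0$, the entry vector is visible only when $o_jb_j>0$. The two exits of link $j-1$ are to make $|z_{j-1}|$ large and to raise its flag. The guard lock preserves the PL inequality when the $a_j$ are small.

**The objective.** Draw independent vectors $e_0,e_l\sim\mathcal N(0,I/d_1)$ for $l=(i,j)\in[m]\times[n]$, and order the links lexicographically. Draw each entry vector and each lock vector independently and uniformly from the unit sphere of its own dual subspace, of dimension $\lceil Cn^4\log d_1\rceil$. These subspaces fit in $\mathbb R^{d_2}$. Any remaining dual coordinates are unused. Put

$$\bar x=\frac x{\sqrt{1+\|x\|^2/M^6}},\quad t_0=\langle e_0,\bar x\rangle,\quad z_l=\sqrt{mn}\,\langle e_l,\bar x\rangle,\quad t_i=\frac2n\sum_{j>n/2}z_{(i,j)} .$$

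Let $g_i$ be a block with inputs $t=t_{i-1}-\vartheta$ and $z_{(i,1)},\dots,z_{(i,n)}$. With $\Gamma=2^{10}m$ and $y=\sqrt\Gamma\,(p,w)$, define

$$J(x,y)=\|x\|^2-16t_0+\frac\Gamma n\sum_{i=1}^mg_i .$$

**The local losses.** To obtain $J_k$, modify $f$ inside each penalty. Agents of the first group keep its odd terms, agents of the second group keep its even terms, and other agents keep none. Multiply the retained terms by $K$ divided by the group size, which is at most $3$. The flags are unchanged. Then $J=K^{-1}\sum_kJ_k$.

A sample consists of independent vectors $\xi_l\sim\mathcal N(0,\varsigma^2I/d_1)$, where $\varsigma^2=n\min\{1,\sigma^2\}/M^4$. Set

$$Q_k=J_k-\Gamma\sqrt{\frac mn}\sum_l\omega_l\langle\xi_l,\bar x\rangle,\qquad\omega_l=\mu(v_l)\Big(1-\psi\Big(\sum_{l'>l}\mu(v_{l'})^2\Big)\Big).\tag{2}$$

Call the instance *regular* if the singular values of the matrix with columns $e_0,(e_l)$ lie in $[\frac12,2]$. Since $d_1\ge\kappa^C$, this has probability at least $0.99$. A regular instance has $|t_i|\le M^4$ and $|a_j|\le M^4\sqrt n$ everywhere. Lemmas 7–10 concern regular instances.

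### B. Key Lemmas

**Lemma 6 (Locks).** *For a lock of length $N$:*

*(i) $\min_w\Lambda=0$, $\ \Lambda\le C\frac Nn\|\nabla_w\Lambda\|^2$, and $\ |\partial_\alpha\Lambda|\le C\frac Nn\min\{\alpha,\|\nabla_w\Lambda\|\}$.*

*(ii) $\nabla_w\varphi$ is a nonnegative multiple of $-\nabla_w\Lambda$. If $\alpha\ge\tau$ and $\varphi<1$, then $\alpha\le C\|\nabla_w\Lambda\|$.*

*(iii) The $\alpha\alpha$, $\alpha w$ and $ww$ derivatives of $\Lambda$ are $O(N/n)$, $O(\sqrt N)$ and $O(n)$. The first two derivatives of $\varphi$ in $(\alpha,nw/\sqrt N)$ are $O(\tau^{-2})$.*

*Part (iii) and the bound $|\partial_\alpha\Lambda|\le CN\alpha/n$ also hold for the local penalties.*

*Proof.* The function $F$ is nonnegative and $C$-smooth, and it vanishes at $2\sum_ku_k$. We first show that

$$F\le CN\|\nabla F\|^2.\tag{3}$$

Every contribution to $\partial f/\partial c_k$ is nonpositive and vanishes when $c_k\ge2$. If all $c_k\ge1$, then $f=2\|\nabla f\|^2$. Otherwise, the first $k$ with $c_k<1$ has $\partial f/\partial c_k\le-1/4$, while $f\le N+\frac12\|\nabla f\|^2$. So $f\le17N\|\nabla f\|^2$, which proves (3) for $\rho\le4$.

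For $4\le\rho\le5$, the same sign information gives

$$\langle w,\nabla f\rangle\ge-2\sqrt N\|\nabla f\|\ge-\tfrac12\|w\|\|\nabla f\|.$$

The radial term $F-f$ has an outward gradient, so $\|\nabla F\|^2\ge\frac12(\|\nabla f\|^2+\|\nabla(F-f)\|^2)$. Also $F-f\le C\|\nabla(F-f)\|^2$, because $\psi\le C(\psi+\psi')^2$. For $\rho\ge5$, the quadratic term dominates the gradient. This proves (3).

For $\rho\le6$, we have $F\le CN$ and $\|\nabla F\|\le C\sqrt N$. With (3), this gives

$$|2F-\langle w,\nabla F\rangle|\le CN\min\{1,\|\nabla F\|\}.$$

For $\rho\ge6$, $F=C_1\|w\|^2$, so $\Lambda$ does not depend on $\alpha$ and $\varphi=0$. All claims now follow by differentiation, using $\nabla_w\Lambda=\alpha\nabla F$. For the last claim of (ii), its hypotheses force $F>N/4$, and (3) applies. ∎

Write $H(a)=\min\{a_+^2,a_+\}$ and $\ell=\log n$. For one link, let

$$q(v)=ob\beta(v)+a\mu(v)-\sqrt n\,\alpha(-2v)-v^2/2,$$

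and let $q^\star$ be the maximum of $q$ when $o=1$.

**Lemma 7 (One link).** *For $|v|\le n$:*

*(i) If $ob=b$, then $q^\star-q(v)\le C\ell\,q'(v)^2$.*

*(ii) In general, $q^\star-q(v)\le C\ell\,(q'(v)^2+H(a)+\tau^2)$.*

*(iii) If $o=1$, then $H(a)\le C(q'(v)^2+v_+^2)$.*

*Proof.* We have $\delta b+q^\star\le C\ell(H(a)+\tau^2)$ and

$$q'(v)=ob\big(1-\psi_\delta(|v|)\big)+\frac{a\,\psi_\delta(v)}{\max\{1,v\}}+2\sqrt n\,\psi_\delta(-2v)-v .$$

(i) Since $b\ge a_+$, the function $q$ is $1$-strongly concave on $[-\delta,\infty)$ if $a\ge0$, and on $[-\delta,1]$ if $a<0$. This interval contains a global maximizer, which proves the claim there. For $v<-\delta$, use $q'\ge2\sqrt n+|v|$ and $|a|\le n$. For $a<0$ and $v>1$, use $q'^2\ge2|a|+v^2$ and $\mu\le C\ell$.

(ii) For $|v|\ge2\delta$, changing $o$ leaves $q'$ unchanged and changes $q$ by at most $3\delta b$, so (i) applies. For $|v|<2\delta$, we may assume $b>0$, and hence $a\ge-4\tau$. Then $-q(v)\le C\tau^2+2\delta|q'(v)|$, and the bound on $q^\star$ gives the claim.

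(iii) Assume $a>0$. For $v<-\delta$, we have $q'^2\ge n\ge a$. For $-\delta\le v\le1$, we have $q'\ge a-v_+$. For $v>1$, we have $a=v(q'+v)$. ∎

**Lemma 8 (PL condition).** *The maximum of a block over $(p,w)$ is $g^\star=\sum_jq_j^\star$, and*

$$g^\star-g\le Cn\ell\,\|\nabla_{p,w}g\|^2 .$$

*Consequently $J$ is $\nu$-PL with $\nu\ge c/(n^2\ell)$.*

*Proof.* Clearly $g\le g^\star$. For equality, maximize each $q_j$ along its entry vector and make all penalties zero. If $t\ge-\vartheta/4$, then $\varphi_0=1$ and every $o_j=1$. If $t<-\vartheta/4$, then $o_jb_j=b_j$ for all dual variables, since either $|z_j|\ge\tau$ or $b_j=0$.

Now fix any point and let $W=\|\nabla_{p,w}g\|$. The function $g$ is nondecreasing in each flag, so Lemma 6(ii) gives $\|\nabla_w\Lambda_j\|\le W$ for all $j\ge0$. By Lemma 6(i), $\Lambda_0\le CnW^2$. For $j\ge1$, it gives $\Lambda_j\le CW^2$ and $|\partial_\alpha\Lambda_j|\le CW$.

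Call the point *guarded* if $t\ge-\vartheta/4$ and $\varphi_0<1$. At a guarded point, $\tau\le CW$ by Lemma 6(ii). The contribution of $o_{j+1}$ to $\nabla_{p_j}g$ has norm at most $C\delta M^4\tau^{-2}\le\tau$, and it vanishes unless the point is guarded. In all cases, therefore,

$$\big\|(q_j'(v_j)+v_j)\nabla v_j-p_j\big\|\le CW.\tag{4}$$

We show that the $j$th bracket in (1) is within $C\ell W^2$ of $q_j^\star$. Note that $|q_j'+v_j|\le M^5\sqrt n$. If $\|p_j\|\ge n$, then (4) gives $\|p_j\|\le CW$, and the deficit is at most $C\|p_j\|^2+\Lambda_j\le CW^2$. If $\|p_j\|<n$, then (4) gives

$$|q_j'(v_j)|+\|p_j-v_j\bar u_j\|\le CW .$$

Lemma 7(i) then settles the case $o_jb_j=b_j$.

Suppose instead that $o_jb_j<b_j$. The point is guarded and $|z_j|<\tau$. Let $k<j$ be the largest index with $o_k=1$. Since $o_{k+1}<1$, we have $|z_k|<\tau$ and $\varphi_k<1$. Lemma 6(ii) gives

$$(v_k)_+\le\alpha(v_k)+2\delta\le CW .$$

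Lemma 7(iii) yields $H(a_k)\le CW^2$. (If $\|p_k\|\ge n$, this is immediate from $n\le CW$.) Since $|a_j-a_k|\le2\tau$, we also have $H(a_j)\le CW^2$, and Lemma 7(ii) applies.

Summing over the links proves the block inequality. Finally,

$$P-J=\frac\Gamma n\sum_i(g_i^\star-g_i),\qquad\|\nabla_yJ\|^2=\frac\Gamma{n^2}\sum_i\|\nabla_{p,w}g_i\|^2,$$

which gives the bound on $\nu$. ∎

**Lemma 9 (Regularity).** *The losses (2) satisfy Assumption 2 with an absolute constant $L$, and they satisfy Assumption 3. Moreover, $J(\cdot,y)$ is $1$-strongly convex.*

*Proof.* In a block, use the variables $\mathsf z=(\sqrt n\,t,z_1,\dots,z_n)$ and $\mathsf y=\sqrt n\,(p,w)$. We claim that $g$ and its local versions satisfy

$$\|\nabla^2_{\mathsf{yy}}g\|\le C,\quad\|\nabla^2_{\mathsf{zy}}g\|\le CM^{-2},\quad\|\nabla^2_{\mathsf{zz}}g\|\le CM^{-4},\quad\|\nabla_{\mathsf z}g\|\le C\ell\sqrt n .\tag{5}$$

For the penalties, this follows from Lemma 6 together with $|\alpha\alpha''|\le C$, $|\alpha_0'|\le CM^{-2}$ and $|\alpha_0\alpha_0''|\le CM^{-4}$.

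The rest of the $j$th bracket depends only on $t,w_0,z_{j-1},z_j,p_{j-1},p_j$ and $\sqrt n\,w_{j-1}$. In these variables, its second derivatives are bounded by:

- $M^{30}\sqrt n$, if both differentiations are in $p$;
- $M^{30}$, if exactly one is;
- $C\delta M^4\tau^{-4}=CM^{-4}$, if neither is.

For the last bound, only $o_jb_j\beta(v_j)$ contributes, and $b_j\le2M^4$ wherever $o_j$ is not locally constant.

Passing to $(\mathsf z,\mathsf y)$ multiplies each derivative in $p$, $t$ or $w_0$ by $n^{-1/2}$. This reduces the first two bounds to at most $M^{-20}$. It also compensates for $t$ and $w_0$ being shared by $n$ links. Every other variable occurs in at most two links. The gradient bound follows in the same way from $\mu(v_j)\le C\ell$. This proves (5).

The affine map from $\bar x$ to all the variables $\mathsf z$ has norm $O(\sqrt{mn})$. The map $x\mapsto\bar x$ is $1$-Lipschitz, with second derivative $O(M^{-3})$. Hence every $J_k$ is $C$-smooth. Also, the $xx$-Hessian of $J-\|x\|^2$ has norm at most $Cm^2M^{-4}+Cm^2\ell M^{-3}\le1$.

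Consider the noise next. The links with $\sum_{l'>l}\mu(v_{l'})^2<1$ form a final segment, on which $\sum\mu(v_l)^2\le C\ell^2$. So the vector $(\omega_l)$ has norm and Lipschitz constant at most $C\ell$. The $x$-gradient of the noise therefore has variance and squared mean-square Lipschitz constant at most

$$Cm^3\ell^2\varsigma^2/n\le\min\{1,\sigma^2\}.$$

The $y$-gradient involves the sample only through the scalars $\langle\xi_l,\bar x\rangle$. Its corresponding bounds are $n^{O(1)}\varsigma^2/d_1\le\min\{1,\sigma^2\}$. ∎

**Lemma 10 (Location of solutions).** *Assumption 1 holds with $L/\nu\le\kappa$ and an absolute constant $\Delta$. If $(x,y)$ is an $\varepsilon$-solution, or if $\|\nabla P(x)\|\le1$, then $t_m>\vartheta$.*

*Proof.* The bound on $L/\nu$ follows from Lemmas 8 and 9 and the choice of $n$. We have $P(0)=J(0,0)=0$, $\|\nabla_xJ(0,0)\|\le32$ and $P(x)\ge\|x\|^2-32\|x\|$.

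By regularity, some $x$ with $\|x\|^2\le9$ has $t_0=1$ and all $z_l=1$. Every $q_l^\star$ vanishes there, so $\inf P\le-7$.

Choose $0\le\bar v\le1/(16m)$ with $\mu(\bar v)=1/(32m)$. Use $q_l^\star\ge a_l\mu(\bar v)-\bar v^2/2$ in the second half of each block, and $q_l^\star\ge0$ in the first half. The sum telescopes to give

$$P(x)\ge-16t_0+16(t_0-t_m-m\vartheta)-1 .$$

This is at least $-5$ when $t_m\le\vartheta$. By strong convexity, either criterion implies $P(x)\le\inf P+3/2<-5$. ∎

We now turn to the algorithm. Treat its output as a final query, and order the queries by round, then by agent, then by local order. A query *causally precedes* another if its answer can reach the agent making the other in time.

A query *hits* $e_l$ if $|z_l|>\tau/2$. It *hits* a hidden dual vector $u$ if $|\langle u,y\rangle|>n^{-2}\|y_u\|$, where $y_u$ is the component of $y$ in the subspace of $u$. An entry vector that is not hit gives $|v_l|\le\delta/2$. A lock vector that is not hit gives $|c_k|\le1/2$, unless $F$ is in its purely quadratic region.

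A query *sees* a vector if replacing that vector by zero changes the answer. It *breaks* a lock of length $N$ if it hits one of its vectors with index at least $N/2$. A query that does not break a lock has $F\ge N/2$, so the lock's flag is zero.

Assign level $l$ to $e_l$ and to the entry and lock vectors of link $l$. Assign level $(i,0)$ to the guard vectors of block $i$. Let $S_l$ be the first query that hits a vector of level at least $l$. Call $l=(i,j)$ *early* if $1\le j\le n/2$, and write $l^+=(i,j+1)$.

**Lemma 11 (Order of discovery).** *With probability at least $0.99$, both of the following hold.*

*(i) At least $ND_0/4$ rounds separate the first hit on a lock of length $N$ from its first break.*

*(ii) If $l$ is early and $S_{l^+}$ exists, then some query before $S_{l^+}$ hits $e_l$, breaks the lock of $l$, or breaks the guard lock of its block.*

*Proof.* Fix a hidden vector other than $e_0$, and run the algorithm with that vector replaced by zero, using the same randomness and budget. This run is independent of the vector. By spherical or Gaussian concentration and a union bound, with probability at least $0.99$ none of these modified runs hits its removed vector.

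A query of the true run also occurs in the modified run, unless a causally preceding query sees the vector. Taking the earliest such query, we conclude:

> Every hit on a vector is causally preceded by a query that sees the vector without hitting it.

(i) Before the first break, a query can see $u_k$ without hitting it, for $k\ge2$, only if it hits $u_{k-1}$ and its agent holds term $k$. Apply this repeatedly, starting from the first break. Consecutive terms belong to different groups, so information crosses between the groups at least $N/2-2\ge N/4$ times after the first hit.

(ii) Let $l=(i,j)$, and consider a query before $S_{l^+}$ that does none of the three things. For every $l'>l$, it has $|v_{l'}|\le\delta/2$ and $|z_{l'}|\le\tau/2$. Thus $\mu(v_{l'})$, $\alpha(v_{l'})$, $\alpha(-2v_{l'})$ and $\chi(z_{l'})$ vanish.

The later links of block $i$ then have $o_{l'}=0$. Also $|t_{i'}|\le\tau/2$ for $i'\ge i$, so all later blocks have $\alpha_0=0$ and $b_{l'}=0$. These statements remain true when any vector of level above $l$ is replaced by zero. By (1) and (2), the query sees no such vector. If all queries before $S_{l^+}$ were of this kind, the hit at $S_{l^+}$ would be impossible. ∎

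Let $N_l$ be the number of queries in $[S_l,S_{l^+})$. These intervals are disjoint. Put

$$\eta=\frac\tau{2M^3\sqrt{mn}},\qquad k_0=\frac{d_1\varsigma^2\eta^2}{1000}.$$

**Lemma 12 (Cost of the primal exit).** *For an early link $l$, the probability that $e_l$ is hit before $S_{l^+}$ and $N_l\le k_0$ is at most $0.01$.*

*Proof.* Condition on everything except $e_l$ and the components $\xi_l$ of the samples. Since $l$ is early, $e_l$ does not enter any $t_i$.

Before $S_{l^+}$ and before $e_l$ is hit, we have $\chi(z_l)=0$ and $\omega_l=\mu(v_l)$. Each answer is then a known quantity minus

$$\Gamma\sqrt{m/n}\;\mu(v_l)\,\langle e_l+\xi_l,\bar x\rangle .$$

The coefficient is known, and it is zero before $S_l$. Simulate the algorithm with answers of this form, and stop before answering more than $k_0$ queries with nonzero coefficient. On the event in the statement, the simulation hits $e_l$.

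Orthogonalize the measurement directions within each sample. Each new measurement is then $\langle e_l,u\rangle$, for a known unit vector $u$, plus fresh $\mathcal N(0,\varsigma^2/d_1)$ noise. This accounts for arbitrary sample reuse. The posterior of $e_l$ is Gaussian with covariance

$$\Sigma=d_1^{-1}\Big(I+\varsigma^{-2}\sum uu^\top\Big)^{-1}\preceq I/d_1 .$$

Its mean $\widehat e$ is a martingale with

$$\mathbb E\|\widehat e\|^2=\mathbb E\operatorname{tr}(I/d_1-\Sigma)\le\frac{k_0}{d_1\varsigma^2}.$$

By Doob's inequality, $\|\widehat e\|$ ever reaches $\eta/2$ with probability at most $0.004$.

Since $\|\bar x\|\le M^3$, a hit requires $|\langle e_l,\bar x\rangle|>\eta\|\bar x\|$. While $\|\widehat e\|<\eta/2$, each query achieves this with conditional probability at most $2e^{-d_1\eta^2/8}$. A union bound over at most $d_1^2+1$ queries completes the proof. ∎

### C. Proof of Theorem 1

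(b) There are $mn/2$ early links. By Markov's inequality, with probability at least $0.96$ fewer than $mn/8$ of them satisfy the event of Lemma 12. With positive probability, this occurs while the instance is regular, Lemma 11 holds and the algorithm succeeds. Fix such an outcome.

By Lemma 10, the output hits some $e_{(m,j)}$ with $j>n/2$. So $S_{l^+}$ exists for every early $l$, and one of the alternatives of Lemma 11(ii) applies.

If the lock of $l$ is broken before $S_{l^+}$, at least $nD_0/4$ rounds pass between $S_l$ and $S_{l^+}$. If the guard lock of block $i$ is broken before $S_{(i,n/2+1)}$, at least $n^2D_0/4$ rounds pass between $S_{(i,0)}$ and $S_{(i,n/2+1)}$. Each guard lock accounts for at most $n/2$ early links. The number of early links covered by these two alternatives is therefore at most

$$\frac{4\,\mathrm{CC}}{nD_0}+\frac{2\,\mathrm{CC}}{nD_0}\le\frac{mn}4 .$$

For at least $mn/4$ early links, $e_l$ is thus hit before $S_{l^+}$. At least $mn/8$ of these have $N_l>k_0$. Hence

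$$\mathrm{FC}\ge\frac{mnk_0}8=\frac{\min\{1,\sigma^2\}\,n\,d_1}{32000\,M^{16}} .$$

Substituting $n=\Theta(\sqrt{\kappa/\log\kappa})$ and $M=O(r\log^2\kappa)$ proves (b), for both criteria.

(a) Take instead an even $n=\Theta(\sqrt\kappa)$ with a small implied constant. Use a single lock of length $N=n^2$ and the noiseless objective $J=-4F(\sqrt Ny)/N$, divided between the two groups as before. By (3), it satisfies Assumptions 1–3. An $\varepsilon$-solution has $F\le N/4$, so it breaks the lock. The proof of Lemma 11(i) gives $\mathrm{CC}\ge ND_0/4$. ∎
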